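# Route Menus for All Convex Arrival Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that planning a route and a start time under uncertainty can be reduced, before the driver's cost function is known, to choosing from a short list of routes. We assume independent edge travel times with finitely many outcomes, each of probability at least $1/N$, where $N$ also bounds the input length. For every fixed $\epsilon>0$ we compute, in time polynomial in $N$, a list that dominates every route up to a factor $1+\epsilon$, both in mean travel time and in the convex order of fluctuations. For every convex arrival cost, however steep or asymmetric, some listed route and start time are therefore optimal up to a $1+\epsilon$ rescaling of earliness and lateness. For linear earliness and lateness penalties, and for conditional value-at-risk at any level, this gives a $(1+\epsilon)$-approximation of the objective itself. For fixed $\epsilon$ the list has $N^{O(1/\sqrt\epsilon)}$ routes, and this exponent is optimal up to a constant factor. We also compute polynomial-size lists for Gamma travel times with shapes in $[1/N,N]$.

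**Keywords:** route planning under uncertainty, start time, convex order, approximate Pareto set, approximation scheme.

## Introduction

A driver with an appointment must decide which way to go and when to leave. Nikolova, Brand and Karger (2006) modeled this as minimizing an expected arrival penalty jointly over paths and start times. They solved the problem for quadratic costs, and for quadratic+exponential costs with normal travel times. In both cases the path of least variance is optimal. They also gave an example with Gamma travel times in which no proper subpath of the optimal path is optimal.

The cost function is the part of this model that a navigation system knows least about. It differs between drivers, and between a trip to work and a trip to the airport. We therefore ask for a *menu*: one short list of routes that serves every convex cost function.

It is not evident that a short menu exists. There are infinitely many objectives, and they are not additive over edges. Moreover, a steep penalty can be governed by events of exponentially small probability, so approximating travel time distributions in total variation is not enough.

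### Related Work

Linear and exponential costs reduce to shortest paths (Loui 1983). Approximation schemes are known for suitably regular objectives that depend on a constant number of additive quantities, such as mean and variance (Tsaggouris & Zaroliagis 2009), (Nikolova 2010), (Yang & Nikolova 2015). Constantly many additive criteria also admit small approximate Pareto sets (Papadimitriou & Yannakakis 2000).

For general distributions and one given utility function, Li and Deshpande (2011) and Li and Yuan (2013) obtain additive approximation schemes under boundedness and smoothness assumptions. Bhalgat and Khanna (2014) treat the maximization of concave utilities. From this line of work we take the idea of describing a sum of random variables by additive statistics. A constant number of statistics suffices there. We must describe the whole tail with relative error.

In transportation research, routes for a whole class of drivers are found by generating the paths that are undominated in a stochastic order (Wu & Nie 2011); see also (Parmentier & Meunier 2014). There can be exponentially many such paths. Small portfolios for infinite families of norms of a deterministic vector are studied by Gupta, Moondra and Singh (2023). Sparse covers in total variation for sums of indicators are due to Daskalakis and Papadimitriou (2015).

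Our search subroutine is closest to the algorithm of Ashvinkumar (2026), which approximately meets any fixed number of path budgets in near-linear time. We need logarithmically many two-sided constraints of unequal accuracy, and we prove that version below. The device of enumerating monotone sequences of guesses is familiar from minimum-norm optimization (Chakrabarty & Swamy 2019).

### Our results

Our main result concerns independent, finitely supported travel times whose outcomes have probability at least $1/N$, where $N$ also bounds the input length. For fixed $\epsilon$, an $\epsilon$-menu can be computed deterministically in time polynomial in $N$ (Theorem 2), and it can be pruned to $c_\epsilon N^{O(1/\sqrt\epsilon)}$ routes (Theorem 3). The travel times themselves may be exponentially large. If each distribution is given as a list of observed times, then $N$ is simply the input length.

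Some networks require $N^{\Omega(1/\sqrt\epsilon)}$ routes (Theorem 4). The same networks show that a lower bound on the probabilities is necessary for polynomial size.

To our knowledge, this is the first polynomial-size approximation of the set of undominated routes in the convex order for general distributions of this kind. It yields approximation schemes whose exponents depend neither on the ratio of lateness to earliness penalties nor on the confidence level (Corollary 1). As a warm-up we treat Gamma travel times with shapes in $[1/N,N]$ (Theorem 1).

## Problem Statement & Preliminaries

We are given a directed graph with $n$ nodes, a source $S$ and a destination $T$. Edge $e$ has travel time $Y_e\ge0$, mean $\mu_e$ and fluctuation $X_e=Y_e-\mu_e$. All traversals are independent. For a walk $P$, the sums of these quantities are $Y_P$, $\mu_P$ and $X_P$. Paths are simple and run from $S$ to $T$. The deadline is time $0$, so leaving at time $t$ along $P$ costs $E\,C(t+Y_P)$.

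The input is rational and has length at most $N$, where $N\ge8$. Except in Theorem 1, each $Y_e$ has finite support and each of its values has probability at least $1/N$.

We write $X\preceq X'$ (the *convex order*) if $Ef(X)\le Ef(X')$ for all convex $f$.

**Definition.** A walk $W$ *$\epsilon$-dominates* $P$ if
$$\mu_W\le(1+\epsilon)\mu_P\quad\text{and}\quad X_W\preceq(1+\epsilon)X_P .$$
An *$\epsilon$-menu* is a set of paths such that every path is $\epsilon$-dominated by one of them.

**Proposition 1.** *Let $W$ $\epsilon$-dominate $P$, let $C$ be convex, and let $t$ be any start time.*

*(i) There is a start time $t'$ with $E\,C\big(\frac{t'+Y_W}{1+\epsilon}\big)\le E\,C(t+Y_P)$.*

*(ii) If $0\le C(\lambda x)\le\lambda^pC(x)$ for all $x$ and all $\lambda\ge1$, then $E\,C(t'+Y_W)\le(1+\epsilon)^pE\,C(t+Y_P)$.*

*(iii) If $C$ is increasing, then $E\,C\big(t+\frac{Y_W}{1+\epsilon}\big)\le E\,C(t+Y_P)$.*

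*Proof:* Choose $t'+\mu_W=(1+\epsilon)(t+\mu_P)$. The argument of $C$ on the left of (i) is then $t+\mu_P+X_W/(1+\epsilon)$. This gives (i), and (ii) follows. Part (iii) uses also $\mu_W/(1+\epsilon)\le\mu_P$. □

Throughout, $0<\epsilon\le1$, and $\eta$ is a sufficiently small constant fraction of $\epsilon$ with $1/\eta$ an integer. The notation $O(\cdot)$ hides absolute constants, and $O_\eta(\cdot)$ hides constants that depend on $\eta$.

### Comparing Distributions

The convex order is preserved by independent sums, and adding an independent centered variable increases a variable in this order. Hence deleting the cycles of a walk preserves any domination it achieves. We may therefore search among walks.

If $g(y)$ and $y-g(y)$ are both nondecreasing, then
$$g(X)-Eg(X)\preceq X-EX.\tag{1}$$
To see this, call the two sides $\bar g$ and $\bar X$. A convex $f$ satisfies $f(\bar X)\ge f(\bar g)+f'(\bar g)(\bar X-\bar g)$. The last term is a product of nondecreasing functions of $X$, one of them centered, so its mean is nonnegative.

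For centered $X$, $0<u<1$ and $k>0$, define
$$\pi(x)=E(X-x)^+,\qquad Q(u)=\min_x\Big(x+\frac{\pi(x)}u\Big),$$
$$\Lambda(\theta)=\ln Ee^{\theta X},\qquad \Psi(k)=\inf_{\theta>0}\frac{\Lambda(\theta)+k}{\theta}.$$
Subscripts will indicate the edge or walk. The value $Q(u)$ is the mean of the worst $u$-fraction of outcomes, or *conditional value-at-risk* (Rockafellar & Uryasev 2000). The value $\Psi(k)$ is its Chernoff bound (Ahmadi-Javid 2012).

We use the following standard facts; for the convex order see (Shaked & Shanthikumar 2007).

- For centered variables, $X\preceq X'$ is equivalent to $\pi_X\le\pi_{X'}$, and also to $Q_X\le Q_{X'}$.
- $Q$ is nonincreasing, and $uQ(u)$ is concave and nonnegative.
- $uQ_X(u)=(1-u)Q_{-X}(1-u)$, and the minimizers in the two definitions are negatives of each other.
- $\frac12E|X|\le Q(1/2)\le E|X|$.
- $\Psi$ is concave and nonnegative, and $Q(e^{-k})\le\Psi(k)\le\max X$.

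### Very Rare Events on a Single Path

*Tilting by $\theta$* means reweighting outcomes by $e^{\theta X-\Lambda(\theta)}$. This preserves the independence of the summands and changes the mean to $\Lambda'(\theta)$. Put $D(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$.

**Lemma 1.** *Let $X$ be a sum of independent centered variables $X_e$ with $\theta X_e-\Lambda_e(\theta)\le b$, where $b\ge0$. The tilted variance of $\theta X$ is at most $(2+b)D(\theta)$.*

*Proof:* For $l\le b$ we have $l^2\le(2+b)(e^{-l}-1+l)$. For $l\le0$ this follows from the Taylor series, and for $l\ge0$ from $e^{-l}\ge(2-l)/(2+l)$. Apply it to $l=\theta X_e-\Lambda_e(\theta)$. The tilted means of $e^{-l}$ and $l$ are $1$ and $D_e(\theta)$. Now sum over $e$. □

**Lemma 2.** *For every path, if $0<\gamma\le1/4$ and $k\ge8\gamma^{-2}\ln N$, then $Q(e^{-k})\ge(1-3\gamma)\Psi(k)$.*

*Proof:* Let $k'=k/(1+2\gamma)$. As $\theta$ grows, $D(\theta)$ rises continuously from $0$ toward $-\ln\Pr(X=\max X)$. If it never reaches $k'$, then $Q(e^{-k})=\max X$ and we are done.

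Otherwise take $D(\theta)=k'$ and $z=\Lambda'(\theta)$. Then $\Psi(k')\le z$ and $k'\le\theta z$. Tilting multiplies the probability of an edge outcome by at most $N$, so Lemma 1 applies with $b=\ln N$. By Chebyshev's inequality, the event $|\theta X-\theta z|\le\gamma k'$ has tilted probability at least $1/2$. Its true probability is thus at least $\frac12e^{-(1+\gamma)k'}\ge e^{-k}$, and on it $X\ge(1-\gamma)z$. Hence $Q(e^{-k})\ge(1-\gamma)\Psi(k')$. By concavity, $\Psi(k')\ge\Psi(k)/(1+2\gamma)$. □

## Routing with Many Additive Statistics

A *test* consists of real edge weights $w$, a tolerance $\tau>0$ and an integer $B\ge2$. Its *price* is $\log_2B$. The test is *valid* for a path $P$ if $\sum_{e\in P}|w(e)|\le B\tau$. A walk $W$ *passes* it, relative to $P$, if $|w(W)-w(P)|\le\tau$. All our weights can be evaluated to the required precision in polynomial time.

**Lemma 3.** *Given tests of total price $\rho$, we can list $S$–$T$ walks in time $N^{O(1)}2^{O(\rho)}$ so that, for each path $P$ for which all the tests are valid, some listed walk passes them all.*

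*Proof:* Split each weight into its positive and negative parts, multiply by $8/\tau$, and approximate from below to within $1/n$. It then suffices to treat $K$ nonnegative rational weights with $w_j(P)\le B_j$ and tolerance $3$, where $\sum_j\log_2B_j=O(\rho)$.

*Algorithm.* A *label* assigns to each $j$ a level $\ell_j\ge1$ and integers $p_j,q_j$. Writing $h_j=8^{-\ell_j}/B_j$, we require
$$\sum_j\ell_j\le8K,\qquad |p_j|,|q_j|\le5B_j/h_j .$$
There are at most $2^{O(K)}\prod_jB_j^4=2^{O(\rho)}$ labels. A walk $W$ *fits* a label if $\lfloor w_j(W)/h_j\rfloor=p_j$ for all $j$. Its *score* is $\sum_j4^{\ell_j}(p_j-q_j)h_j\,w_j(W)$.

Start with the empty walk at $S$ and perform $n-1$ rounds. In each round, extend the walks kept in the preceding round by one edge in every possible way. For each endpoint and label, keep a fitting extension of least score. List all kept walks that end at $T$.

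*Analysis.* We follow $P$ edge by edge and maintain a kept walk $W$ with the same endpoint. Let $x_j$ be the weight of the current prefix of $P$. We also maintain a level $\ell_j$, initially $1$, and an offset $b_j$, initially $0$. Set
$$u_j=w_j(W)-x_j-b_j,\quad p_j=\Big\lfloor\frac{w_j(W)}{h_j}\Big\rfloor,\quad q_j=\Big\lfloor\frac{x_j+b_j}{h_j}\Big\rfloor,\quad \hat u_j=(p_j-q_j)h_j .$$
Thus $|u_j-\hat u_j|<h_j$. Each round has three moves.

1. Append the next edge of $P$ to $W$. This does not change $u_j$.
2. Replace $W$ by the walk kept for the label $(\ell_j,p_j,q_j)_j$. This changes $u_j$ by less than $h_j$.
3. For each $j$ with $|u_j|\ge2^{1-\ell_j}$, add $u_j$ to $b_j$ and raise $\ell_j$ by one. Now $u_j=\hat u_j=0$.

At all times $|u_j|\le3\cdot2^{-\ell_j}$. Summing over levels gives $|b_j|+|u_j|\le3$. This is the required accuracy, and it keeps $p_j,q_j$ in their permitted ranges. It remains to show that $\sum_j\ell_j\le8K$, so that move 2 is always possible.

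Consider the potential
$$\phi_j=\ell_j+4^{\ell_j}\big(u_j^2-(u_j-\hat u_j)^2\big)=\ell_j+4^{\ell_j}(2\hat u_ju_j-\hat u_j^2).$$
Move 2 changes $\sum_j\phi_j$ by twice the change in score, which is nonpositive. Move 3 does not increase $\phi_j$, since the term it erases exceeds $1$.

Move 1 affects $\phi_j$ only if $(p_j,q_j)$ changes, and then adds at most $4^{\ell_j}h_j^2$. Within one level, $p_j$ and $q_j$ never decrease. Since $w_j(W)\le4B_j$ and $x_j\le B_j$, they change at most $6B_j/h_j$ times. Level $\ell$ therefore adds at most $6\cdot2^{-\ell}$ to $\phi_j$. So $\sum_j\phi_j\le7K$ throughout. Since $\phi_j\ge\ell_j-1$, the claim follows. □

Our plan is to find, for each path $P$, valid tests of total price $O_\eta(\log N)$ such that any passing walk $O(\eta)$-dominates $P$. The tests may depend on *guesses* about $P$, provided there are polynomially many possibilities to try. We will use that there are at most $2^{a+b}$ monotone sequences of length $a$ with values among $b$ given numbers.

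The mean is easy. Paths with no randomness are dominated by a shortest such path, which we add to the menu. For any other $P$, guess its largest edge mean $\mu^*>0$ and test $w(e)=\mu_e$ with tolerance $\eta\mu^*$ and $B=N/\eta$. From now on we discuss only fluctuations.

## Menus for Gamma Travel Times

**Theorem 1.** *Suppose each travel time is a nonnegative constant plus a Gamma variable of shape $a_e\in[1/N,N]$ and arbitrary width $b_e>0$. An $\epsilon$-menu can be computed in time $(N/\epsilon)^{O(\epsilon^{-1}\log(2/\epsilon))}$.*

*Proof:* Let $\Gamma(m,b)$ be a Gamma variable of mean $m$ and width $b$, minus its mean. Call $m$ its mass. Masses of independent variables of equal width add, and $\Gamma(\lambda m,\lambda b)$ has the law of $\lambda\Gamma(m,b)$. Also $\Gamma(m,b)\preceq\Gamma(m,b')$ for $b\le b'$, because a Gamma process satisfies $E[G_a/a\mid G_{a'}]=G_{a'}/a'$ for $a\le a'$.

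Guess the largest width $\beta_0$ on $P$ and delete all wider edges. Let $\beta_i=\beta_0(1+\eta)^{-i}$, and let $r$ be the first index with $\beta_r\le\eta\beta_0/N^3$. For $i<r$, class $i$ consists of the edges with $b_e\in(\beta_{i+1},\beta_i]$. Class $r$ contains the rest.

Let $M_i$ be the sum of $a_eb_e$ over the edges of a walk in classes $0,\dots,i$. The values $M_i(P)$ are monotone and lie in $[\beta_0/N,N^2\beta_0]$. Guess each within a factor of two. Tests with $B=2/\eta$ then ensure $M_i(W)\le(1+\eta)M_i(P)$. The mass of class $r$ on $P$ is at most $N^2\beta_r\le\eta M_0(P)$.

Move class $r$ of $W$ into class $r-1$, and raise each width in class $i$ to $\beta_i$. Every cumulative mass of $W$ is now at most $(1+\eta)^2$ times that of $P$. Let $m_i$ be the mass of class $i$ on $P$. Moving mass to wider classes and adding mass both increase a variable in the convex order, so
$$X_W\preceq\sum_{i<r}\Gamma\big((1+\eta)^2m_i,\beta_i\big)\preceq(1+\eta)^2\sum_{i<r}\Gamma(m_i,\beta_{i+1})\preceq(1+\eta)^2X_P .$$
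Since $r=O(\eta^{-1}\log(N/\eta))$, Lemma 3 gives the running time. □

## Menus for General Travel Times

**Theorem 2.** *For every fixed $\epsilon>0$, an $\epsilon$-menu can be computed deterministically in time polynomial in $N$, for independent finitely supported travel times whose outcomes have probability at least $1/N$.*

Lemma 2 will handle very small tail probabilities. For the rest we must control $\pi_W$ at $O_\eta(\log N)$ thresholds. One threshold can be controlled at a price proportional to the number of bits of accuracy needed there. The following lemma, proved in the Appendix, states this with the threshold scaled to $1$.

**Lemma 4.** *Given an integer $\kappa\ge1$, we can construct tests of total price $O_\eta(\kappa)$ that are valid for every path $P$ with $E|X_P|\le2/\eta$, and such that every passing walk satisfies*
$$\pi_W(1+c\eta)\le(1+c\eta)\,\pi_P(1)+c\eta\,2^{-\kappa}.$$
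*Here $c$ is an absolute constant.*

Using this lemma at every threshold would have a price of order $\log^2N$. We use it only where the logarithm of the tail doubles over a short range, and near the center of the distribution. Elsewhere, a large delay is caused by a single edge, and one cheap test suffices.

*Proof of Theorem 2:* Fix a path $P$ with $\sigma=E|X_P|>0$. This value lies between $\max_{e\in P}E|X_e|$ and $N$ times that maximum. We can therefore guess it within a factor of two and rescale so that $1\le\sigma<2$. Then $|X_e|\le2N$ on $P$, and $1/2\le\max X_P\le2N^2$.

We impose all the tests below both on the variables $X_e$ and on the variables $-X_e$. Let $W$ pass them, and put $k_0=8\eta^{-2}\ln N$.

**Very rare events.** Test $w(e)=\max X_e$ with tolerance $\eta/2$, at price $O_\eta(\log N)$. This gives $\max X_W\le(1+\eta)\max X_P$.

Take a geometric grid of ratio $1+\eta$ covering $[1/(2N^2),\,2N^2/\eta]$. The values $1+\Lambda_P(\theta)$ on this grid are monotone and polynomially bounded. Guess each within a factor of two. Tests with $w(e)=\Lambda_e(\theta)$ and $B=2/\eta$ then ensure that, on the grid,
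$$\Lambda_W(\theta)\le\Lambda_P(\theta)+\eta\,(1+\Lambda_P(\theta)).$$

Let $k\ge1$. For $\theta$ in the range of the grid, rounding down to a grid point gives $\Psi_W(k)\le(1+\eta)^2(\Lambda_P(\theta)+k)/\theta$. For $\theta$ outside that range,
$$(\Lambda_P(\theta)+k)/\theta\ge(1-\eta)\max X_P .$$
For small $\theta$ this is immediate, and for large $\theta$ it follows from $\Lambda_P(\theta)\ge\theta\max X_P-N\ln N$. As $\Psi_W\le\max X_W$, we conclude that $\Psi_W(k)\le(1+O(\eta))\Psi_P(k)$. By Lemma 2,
$$Q_W(u)\le(1+O(\eta))\,Q_P(u)\qquad\text{for }u\le e^{-k_0}.\tag{2}$$

**Thresholds.** Let $x_i=\eta(1+\eta)^i$ for $i=0,1,\dots$, stopping once $x_i\ge2N^2$. Define
$$\delta_i=\max\{\pi_P(x_i)/x_i,\ \eta e^{-k_0}\},$$
and let $\kappa_i$ be the integer with $2^{-\kappa_i}\le\delta_i<2^{1-\kappa_i}$. The sequence $\kappa_i$ is nondecreasing, and its length and range are $O_\eta(\log N)$. Guess it. We will ensure that, for an absolute constant $c'$,
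$$\pi_W\big((1+c'\eta)x_i\big)\le(1+c'\eta)\,x_i\delta_i\qquad\text{for all }i.\tag{3}$$

Let $h$ be the least integer with $(1+\eta)^h\ge1/\eta$. Call $i$ *flat* if $x_i\ge\eta^{-2}$ and $\kappa_i\le2\kappa_{i-h}$. Otherwise call it *steep*.

**Steep thresholds.** Apply Lemma 4 to the variables $X_e/x_i$ with $\kappa=\max(\kappa_i,1)$. This gives (3).

The indices with $x_i<\eta^{-2}$ number $O_\eta(1)$, so their total price is $O_\eta(\log N)$. Every other steep index has $\kappa_i<2(\kappa_i-\kappa_{i-h})$. The differences $\kappa_i-\kappa_{i-h}$ are nonnegative, and their sum over all $i\ge h$ is at most $h$ times the range of the sequence. So these indices also have total price $O_\eta(\log N)$.

**Flat thresholds.** We need two inequalities. The first is a version of the stopping argument of Hoffmann-Jørgensen (1974). For $x,y>0$,
$$\pi_W(x+5y)\le\sum_{e\in W}\pi_e(x)+\frac{\pi_W(2y)^2}{y}.\tag{4}$$
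To prove it, stop at the first edge $e$ at which the partial sum exceeds $3y$. By Doob's inequality, stopping occurs with probability at most $\pi_W(2y)/y$. If it does not occur, then $X_W\le3y$. If it does, then
$$(X_W-x-5y)^+\le(X_e-x)^++(X'-2y)^+,$$
where $X'$ is the sum of the later edges. Given the stopping edge, the last term has mean at most $\pi_W(2y)$. This proves (4).

The second inequality is that, for $x\ge\eta^{-2}$,
$$(1-3\eta)\sum_{e\in P}\pi_e\big((1+\eta)x\big)\le\pi_P(x).\tag{5}$$
Let $\mathcal E_e$ be the event that $X_P-X_e\ge-\eta x$ and no edge other than $e$ has fluctuation above $x$. An edge above $x$ forces some partial sum to exceed $x/2$ in absolute value. So, by the inequalities of Markov and Doob, $\Pr(\mathcal E_e)\ge1-2/(\eta x)-4/x\ge1-3\eta$. The event $\mathcal E_e$ is independent of $X_e$. The events $\mathcal E_e\cap\{X_e>(1+\eta)x\}$ are disjoint, and on each of them $X_P-x\ge X_e-(1+\eta)x$. This proves (5).

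For flat $i$, test $w(e)=\pi_e((1+\eta)x_i)$ with tolerance $\eta x_i2^{-\kappa_i}$. By (5), this is valid with $B=O(1/\eta)$. The flat thresholds thus have total price $O_\eta(\log N)$.

We prove (3) for them by induction on $i$. Let $y=x_{i-h}\le\eta x_i$. Since $c'\eta\le1$, inequality (3) at index $i-h$ gives $\pi_W(2y)\le2y\delta_{i-h}$. Flatness gives $\delta_{i-h}^2\le4\delta_i$. By (4), (5) and the test,
$$\pi_W\big((1+6\eta)x_i\big)\le\Big(\frac1{1-3\eta}+\eta+16\eta\Big)x_i\delta_i .$$
These constants do not involve $c'$, so the induction closes.

**Conclusion.** Fix $u\in(0,1)$, and let $x$ attain the minimum defining $Q_P(u)$. Replacing $(X,u)$ by $(-X,1-u)$ if necessary, we may assume $0\le x\le2N^2$. If $u\le e^{-k_0}$, then (2) applies.

Otherwise let $x_i$ be the first threshold with $x_i\ge x$. Then $x_i\delta_i\le\pi_P(x)+\eta ux_i$, so (3) gives
$$uQ_W(u)\le(1+O(\eta))\big(ux_i+\pi_P(x)\big).$$
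Either $x_i\le(1+\eta)x$, or $x_i=\eta$ and $\pi_P(x)\ge1/2-\eta$. In both cases the right side is at most $(1+O(\eta))uQ_P(u)$.

Hence $X_W\preceq(1+O(\eta))X_P$. Run Lemma 3 for each of the polynomially many guesses, and delete the cycles from the listed walks. The resulting paths form an $\epsilon$-menu. □

## Optimal Menu Size

The exponent in the running time of Theorem 2 is very large. The menu itself can be made much smaller.

**Theorem 3.** *Under the assumptions of Theorem 2, an $\epsilon$-menu of at most $c_\epsilon N^{O(1/\sqrt\epsilon)}$ paths can be computed in time polynomial in $N$. Here $c_\epsilon$ depends only on $\epsilon$.*

*Proof:* We first divide the paths into $c_\eta N^{O(1/\sqrt\eta)}$ classes such that $X_{P'}\preceq(1+O(\eta))X_P$ within each class. Paths without randomness form one class. For the others it suffices to record $Q$ on $(0,1/2]$ within a factor $1+O(\eta)$, for both $X_P$ and $-X_P$. We begin by recording $\sigma=E|X_P|$ within a factor of two, which has $N^{O(1)}$ possibilities.

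We use Bronshtein's theorem (1976): concave functions on $[0,1]$ with values and slopes bounded by a constant fall into $\exp(O(\eta^{-1/2}))$ classes of uniform diameter $\eta$.

Suppose $f$ is positive and concave on $(0,2b)$. For $y\le b$, the function $f/f(y)$ on $[y/2,y]$ has values in $[1/2,3/2]$ and slopes $O(1/y)$. Also $f(y/2)$, rounded to a power of $1+\eta$, has $O(1/\eta)$ possibilities given the rounded $f(y)$. Thus, given the rounded $f(b)$, recording $f$ on $[a,b]$ within a factor $1+O(\eta)$ takes $(2b/a)^{O(1/\sqrt\eta)}$ classes.

There are three ranges of $k=\ln(1/u)$.

1. For $k\le128\ln N$, apply this count to $f(u)=uQ(u)$ on $[N^{-128},1/2]$. Here $f(1/2)\in[\sigma/4,\sigma/2]$.
2. For $k\ge k_0$, Lemma 2 lets us record $\Psi$ instead. For $k\ge N^2$ it equals $\max X_P\in[\sigma/2,N^2\sigma]$. Apply the count to $\Psi$ on $[1,N^2]$.
3. For $128\ln N\le k\le k_0$, the function $Q(e^{-k})$ is nondecreasing. By Lemma 2 with $\gamma=1/4$, it grows in total by a factor of at most $4\Psi(k_0)/\Psi(128\ln N)\le\eta^{-2}$. By concavity of $uQ(u)$, it changes by a factor $1+O(\eta)$ when $k$ changes by $\eta$. Its rounded values on a grid of step $\eta$ form a monotone sequence of length $O_\eta(\log N)$ with $O_\eta(1)$ increments. This gives $(\log N)^{O_\eta(1)}\le c_\eta N$ possibilities.

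This proves the bound on the number of classes.

To prune the menu of Theorem 2, we need explicit distributions. For a listed path let $s=\max_{e\in P}E|X_e|\le\sigma$. Round each $X_e$ randomly and without bias to a neighboring multiple of $\eta s/(2N)$, and let $\hat X_P$ be the sum. (If $s=0$, put $\hat X_P=0$.) It has $O(N^3/\eta)$ values, so its law can be computed by convolution. Since $|\hat X_P-X_P|\le\eta\sigma/2$, and $Q(u)\ge\sigma/2$ for $u\le1/2$ and both signs,
$$X_P\preceq\hat X_P\preceq(1+\eta)X_P.\tag{6}$$

Scan an $\eta$-menu in order of increasing mean. Discard $P$ if an already retained $P'$ has $\hat X_{P'}\preceq(1+c''\eta)\hat X_P$. This is checked by comparing the two piecewise linear functions $\pi$. For a large enough absolute constant $c''$, at most one path per class is retained. The retained paths form an $O(\eta)$-menu. □

**Corollary 1.** *Under the assumptions of Theorem 2, each of the following has a $(1+\epsilon)$-approximation in time polynomial in $N$, for every fixed $\epsilon$. The parameters are part of the input.*

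*(i) Choosing a path and start time to minimize the schedule cost (Small 1982)*
$$\alpha\mu_P+\beta\,E(-t-Y_P)^++\gamma\,E(t+Y_P)^+,\qquad\alpha,\beta,\gamma\ge0 .$$

*(ii) Choosing a path to minimize the conditional value-at-risk $\mu_P+Q_P(u)$, for any $u\in(0,1)$.*

*Proof:* An $\eta$-menu contains a $(1+\eta)$-approximate path, by Proposition 1(ii) in the first case and by the definition of domination in the second. Evaluate each entry with $\hat X_P$ in place of $X_P$. In (i) the best start time is at a breakpoint. By (6), this overestimates the cost of every plan and loses at most a factor $1+\eta$ in the optimum of each path. □

**Theorem 4.** *For every $\epsilon\le1/256$ and infinitely many $N$, there is a network satisfying the assumptions of Theorem 2 in which every $\epsilon$-menu has at least $N^{1/(160\sqrt\epsilon)}$ paths.*

*Proof:* Let $h\in[8\sqrt\epsilon,16\sqrt\epsilon]$ be a power of two with $h\le1/2$. Let $m$ be large, $p=4^{-m}$ and $N=32^m$. For each scale $y=1,2,4,\dots,2^{m-1}$, divide $[y,2y]$ into $1/h$ equal intervals. Give each of them mass $ph/y^2$, and group them in pairs.

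The network is a chain with two parallel edges for each pair of intervals. On one edge, the mass of the first interval sits at its midpoint, and the mass of the second is split equally between its endpoints. On the other edge the roles are exchanged. With the remaining probability the travel time is $0$. For large $m$, all probabilities are at least $1/N$ and the input length is at most $N$. There are $2^{m/(2h)}\ge N^{1/(160\sqrt\epsilon)}$ paths. We show that none $\epsilon$-dominates another.

Let $F_P(x)=\sum_{e\in P}E(Y_e-x)^+$. Every path has $\mu_P\le4p$ and $\Pr(Y_P>0)\le2p$. For $x\ge0$, the difference $E(Y_P-x)^+-F_P(x)$ arises only when two edges are nonzero, and it lies in $[0,8p^2]$. Centering $Y_P$ lowers the expectation by at most $8p^2$. Hence $|\pi_P(x)-F_P(x)|\le8p^2$.

If $P'\ne P$, some interval is split on $P'$ but not on $P$. Let $x$ be its midpoint and $y$ its scale. The function $(\cdot-x)^+$ is linear on every other interval, so
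$$F_{P'}(x)=F_P(x)+\frac{ph^2}{4y}.$$
On the other hand,
$$(1+\epsilon)F_P\Big(\frac x{1+\epsilon}\Big)\le F_P(x)+\epsilon\sum_{e\in P}E[Y_e;\,Y_e>y/2]\le F_P(x)+\frac{8\epsilon p}{y}.$$
Domination requires $\pi_{P'}(x)\le(1+\epsilon)\pi_P(x/(1+\epsilon))$. It would therefore give $16\epsilon\le h^2/4\le8\epsilon+24py$. This is false for large $m$, because $py\le2^{-m}$. □

**Remark 1.** With probabilities written in binary, this network has description length $O(m^2/h)$, while its menus have $2^{m/(2h)}$ paths. So polynomial-size menus do not exist without some lower bound on the probabilities.

## Discussion

For independent travel times whose outcomes have probability at least $1/N$, all convex arrival costs can be served by one polynomial-time precomputation. The worst-case number of routes needed is $N^{\Theta(1/\sqrt\epsilon)}$ for small fixed $\epsilon$.

There are three limitations. For costs of exponential growth, including the quadratic+exponential cost, the guarantee is the rescaled one of Proposition 1(i). For a prescribed start time it covers only increasing costs; penalizing earliness there leads to the longest-path hardness of Nikolova, Brand and Karger. Finally, the exponent in Theorem 2 grows so quickly with $1/\epsilon$ that the algorithm is not practical. It would be interesting to compute a menu in time $c_\epsilon N^{O(1/\sqrt\epsilon)}$, matching its size.

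## Appendix

*Proof of Lemma 4:* Put $\delta=2^{-\kappa}$. Here "constant" means a quantity depending only on $\eta$, while $O(\eta)$ still hides only an absolute factor. Write $[y]_a$ for $y$ clipped to $[-a,a]$. Superscripts $P$ and $W$ distinguish the two routes. We use Harris's inequality (1960): two increasing functions of independent variables have nonnegative covariance.

The proof removes the huge values and then a band of intermediate values. What remains is a bounded number of jumps plus a sum of tiny terms, and we match these two parts separately.

**Step 1: a bound on total spread.** Let $q_e=E\min(X_e^2,|X_e|)$. We claim that $\sum_{e\in P}q_e$ is at most a constant.

Let $\varphi_e\in[0,1]$ be the characteristic function of the difference of two independent copies of $X_e$, and let $\varphi=\prod_{e\in P}\varphi_e$. Since $E|X_P|\le2/\eta$, we have $\varphi(t)\ge1/2$ for $0\le t\le\eta/8$. On this interval
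$$\sum_e(1-\varphi_e)\le-\ln\varphi\le2(1-\varphi).$$
Integrate against $dt/t^2$. The integral of $(1-\cos ty)/t^2$ over the interval is at most $2|y|$ and at least a positive constant times $\min(y^2,|y|)$. This proves the claim for the symmetrized variables. Since $\min(y^2,|y|)$ is within a factor of two of a convex function, Jensen's inequality gives the claim itself.

Test $q_e$ with tolerance $1$. Then $\sum q_e\le V$ on both routes, for a constant $V\ge1$. Splitting each variable at $|X_e|=1$ shows that any subsum has $E|\sum X_e|\le\sqrt V+2V$. So for $A\ge1$, any subsum of the $[X_e]_A$ has mean absolute value at most $4V$.

**Step 2: huge values.** Let $A=1+4V/\eta$, and put
$$H=\sum_e[X_e]_A,\qquad U=\sum_e(X_e-A)^+ .$$
On either route $|EH|\le V$ and $X\le H+U$. Equality holds on the increasing event that no $X_e<-A$, which has probability at least $1-V/A\ge1-\eta$. By Harris's inequality, $\pi(1)\ge(1-\eta)E(H+U-1)^+$.

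Next, $(H+U-1)^+\ge(H-1)^++U\,\mathbf 1\{H\ge1\}$. Given any value $X_e>A$, we have $H\ge1$ with probability at least $1-4V/(A-1)=1-\eta$. Therefore
$$\pi_P(1)\ge(1-\eta)^2\big(E(H^P-1)^++EU^P\big).\tag{7}$$
Test $E(X_e-A)^+$ with tolerance $\eta\delta$, at price $O_\eta(\kappa)$. Then $EU^W\le EU^P+\eta\delta$.

We also need a tail bound. Stop the partial sums of $H^W-EH^W$ when they first exceed $3$. By (1) and Doob's inequality, stopping has probability at most $\pi_W(2)$. For $L\ge V+3$, it must occur if $H^W>L$. The stopped sum is at most $3+2A$. The remaining terms are centered, bounded by $2A$, and have total variance at most $AV$, so their sum has exponential moment at most a constant. Using $(H-L)^+\le e^{H-L}$, we see that $E(H^W-L)^+$ is at most a constant times $e^{-L}\pi_W(2)$. Fix a constant $L\ge V+3$ so large that
$$E(H^W-L)^+\le\frac\eta L\,\pi_W(2).\tag{8}$$

**Step 3: removing a band.** We will choose constants $1=a_0>a_1>\dots>a_{1/\eta}>0$, each sufficiently small in terms of its predecessor. For $s=1,\dots,1/\eta$, let $G_s$ be $\sum_e([X_e]_{a_{s-1}}-[X_e]_{a_s})$ minus its mean, and let $H_s=H-G_s$. By (1), $H_s\preceq H$ and $\sum_sG_s\preceq X$. Also $H=\eta\sum_sH_s+\eta\sum_sG_s$.

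Put $y=(1+9\eta)/(1-\eta)\le2$. Then
$$(X-y)^+\le\eta\sum_s(H_s-1-9\eta)^++\eta\Big(\sum_sG_s-y\Big)^++U,$$
and consequently
$$(1-\eta)\pi_W(y)\le\eta\sum_sE(H_s^W-1-9\eta)^++EU^W.\tag{9}$$
For each $s$ we will give tests of price $O_\eta(\kappa)$ that ensure
$$E(H_s^W-1-9\eta)^+\le(1+O(\eta))\,E(H_s^P-1)^++O(\eta)\big(\delta+\pi_W(2)\big).\tag{10}$$
This proves the lemma. Indeed, substitute (10) into (9), use $H_s^P\preceq H^P$ and (7), and absorb $O(\eta)\pi_W(2)\le O(\eta)\pi_W(y)$ into the left side.

Fix $s$, and write $a=a_{s-1}$ and $a'=a_s$. All constants introduced below are chosen before $a'$.

**Step 4: there are few jumps.** Say that $e$ *jumps* if $|X_e|>a$. Let $\nu^+$ and $\nu^-$ count the positive and negative jumps. Their means are at most $V/a^2$, so $\Pr(\nu^->J)\le\eta$ for a large constant $J$.

For the positive jumps, note that $H\ge a\nu^+/2+H'$, where $H'=\sum_e\min([X_e]_A,a/2)$. The variable $H'$ is increasing, and $E|H'|\le4V+2V/a$. So $H'\ge-8V-4V/a$ with probability at least $1/2$. For $J$ large enough, Harris's inequality gives $\Pr(\nu^+>J)\le2\Pr(H>L+1)$.

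Let $\mathcal F$ be the event that $\nu^+,\nu^-\le J$. The variable $H_s$ is increasing and $\nu^-$ is decreasing. By Harris's inequality and (8), for every $u$,
$$(1-\eta)\Pr(H_s^W>u)\le\Pr(H_s^W>u,\ \mathcal F)+\frac{2\eta}L\,\pi_W(2).\tag{11}$$

**Step 5: separating jumps from tiny terms.** Generate $X_e$ from two independent draws. The first decides whether $e$ jumps, and its value if it does. The second gives the value to be used if it does not. (If $e$ always jumps, let the second draw be $0$.) Let $R_e$ be the second draw clipped to $[-a',a']$. Then $[X_e]_{a'}=R_e$ unless $e$ jumps, and the two differ by at most $2a'$ in any case.

The *type* of a jump consists of its sign and the value $[X_e]_A-[X_e]_a$ rounded to a multiple of $\eta/J$. The number $d$ of types is constant. Let $\alpha\in\mathbb N^d$ count the jumps of each type, and let $m(\alpha)$ be the sum of their rounded values. Define
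$$R=\sum_e(R_e-ER_e),\qquad \beta=\sum_e\big(ER_e+E[X_e]_a-E[X_e]_{a'}\big).$$
Then $R$ is independent of $\alpha$, and $\alpha$ determines whether $\mathcal F$ holds. If $a'\le\eta/(4J)$, then on $\mathcal F$
$$|H_s-R-m(\alpha)-\beta|\le3\eta.\tag{12}$$

Each summand of $\beta$ has absolute value at most $2a'\Pr(|X_e|>a)+E(|X_e|-a)^+\le3q_e/a^2$. Thus $|\beta|\le3V/a^2$, and we can test $\beta$ with tolerance $\eta$ at constant price.

**Step 6: matching the jumps.** The generating function $\Phi(\xi)=E\prod_i\xi_i^{\alpha_i}$ is a product of edge factors $\Phi_e(\xi)$. Let $\zeta$ be a small constant times $\delta$. For each $\xi\in\{\zeta,2\zeta,\dots,(J+1)\zeta\}^d$, test $\ln\Phi_e(\xi)$ with tolerance $\zeta^{2J+1}$. By Jensen's inequality, $|\ln\Phi_e(\xi)|\le\Pr(|X_e|>a)\ln(1/\zeta)$. So these tests are valid at total price $O_\eta(\kappa)$. Since $\Phi\le1$, they give $|\Phi^W-\Phi^P|\le\zeta^{2J+1}$ on the grid.

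Let $\alpha$ be allowed by $\mathcal F$, so that $\alpha_i\le J$ and $|\alpha|\le2J$. Take the finite difference of $\Phi$ of order $\alpha$ at $(\zeta,\dots,\zeta)$ with step $\zeta$, and divide it by $\alpha!\,\zeta^{|\alpha|}$. The results for $W$ and $P$ differ by $O_\eta(\zeta)$.

Each result is an average of $\partial^\alpha\Phi/\alpha!$ over points of $[0,(J+1)\zeta]^d$. All coefficients of $\Phi$ lie in $[0,1]$, so this average is $\Pr(\alpha)+O_\eta(\zeta)$. If $\zeta/\delta$ is small enough, we obtain
$$\sum_{\alpha\text{ allowed by }\mathcal F}\big|\Pr\nolimits^W(\alpha)-\Pr\nolimits^P(\alpha)\big|\le\eta\delta/L.\tag{13}$$

**Step 7: matching the tiny terms.** Let $Z=L+2J(A+1)+3V/a^2+1$. We will ensure that
$$\Pr(R^W>z+\eta)\le(1+\eta)\Pr(R^P>z-\eta)+\eta\delta/L\qquad\text{for }|z|\le Z.\tag{14}$$

Note that $\operatorname{Var}R_e\le E[X_e]_{a'}^2\le q_e$. Test $\operatorname{Var}R_e$ with tolerance $a'$, at constant price.

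Let $\gamma=\eta/(2Z+2)$. Take the grid $\theta=(1+\gamma)^i$, $i\ge0$, up to the first point $\Theta$ with $e^{1-\Theta\eta}\le\eta\delta/L$. Thus $\Theta=O_\eta(\kappa)$. At each grid point, test $\ln Ee^{\theta(R_e-ER_e)}$ with tolerance $1$. This weight lies in $[0,\theta^2e^{2\theta}q_e]$, so the price is $O_\eta(\theta)$. These prices sum to $O_\eta(\kappa)$.

Let $v>0$ be a small constant. In the rest of this step, $\Lambda$ denotes the log moment generating function of $R^P$.

*Suppose $\operatorname{Var}R^P\ge v$.* The summands of $R^P$ and $R^W$ are bounded by $2a'$, and the two variances differ by at most $a'$. By the Berry–Esseen theorem, as $a'\to0$ both distribution functions become uniformly close to that of the centered normal law of variance $\operatorname{Var}R^P$. The upper tail of that law at $z\le Z$ is at least a positive constant. So (14) holds for small $a'$.

*Suppose $\operatorname{Var}R^P<v$.* There are three cases.

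1. If $z\le\eta/2$, then Chebyshev's inequality gives $\Pr(R^P>z-\eta)\ge1/(1+\eta)$ for small $v$.

2. If $z\ge\Lambda'(\Theta)$, then $\Lambda(\Theta)\le\Theta z$. Chernoff's bound gives $\Pr(R^W>z+\eta)\le e^{1-\Theta\eta}\le\eta\delta/L$.

3. Otherwise $z=\Lambda'(\theta)$ for some $\theta\in(0,\Theta)$, and $\eta/2<z\le\theta e^{2a'\theta}v$. This forces $\theta$ to be as large as we wish once $v$ and $a'$ are small. By Lemma 1 with $b=2a'\theta$, the tilted variance of $R^P$ is at most $(2/\theta+2a')Z$, which is then below $\eta^2/32$. Hence $|R^P-z|\le\eta/4$ with tilted probability at least $1/2$, and
$$\Pr(R^P>z-\eta)\ge\tfrac12\,e^{\Lambda(\theta)-\theta(z+\eta/4)}.$$
Chernoff's bound at a grid point in $[\theta/(1+\gamma),\theta]$ gives
$$\Pr(R^W>z+\eta)\le e^{1+\Lambda(\theta)-\theta(z+\eta/2)}.$$
For large $\theta$ the second bound is below the first.

This proves (14) and fixes $a'$.

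**Step 8: combining the parts.** Let $1\le u\le L$. For each $\alpha$ allowed by $\mathcal F$, put $z_\alpha=u-m(\alpha)-\beta^P-5\eta$, so that $|z_\alpha|\le Z$. We apply (12) for $W$ together with the test on $\beta$, then (13) and (14), and finally (12) for $P$:
$$\begin{aligned}
\Pr(H_s^W>u,\ \mathcal F)&\le\sum_\alpha\Pr\nolimits^W(\alpha)\Pr(R^W>z_\alpha+\eta)\\
&\le(1+\eta)\sum_\alpha\Pr\nolimits^P(\alpha)\Pr(R^P>z_\alpha-\eta)+2\eta\delta/L\\
&\le(1+\eta)\Pr(H_s^P>u-9\eta)+2\eta\delta/L .
\end{aligned}$$
Insert this into (11) and integrate over $u\in[1+9\eta,L]$. The remaining part of the expectation is $E(H_s^W-L)^+$, which is at most $\eta\pi_W(2)$ by $H_s^W\preceq H^W$ and (8). This gives (10) and completes the proof. □
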